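\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[comma,numbers,sort&compress]{natbib}
\usepackage{amsfonts,amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{result}{Result}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mC}{\mathbf{C}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mN}{\mathbf{N}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mSig}{\bm{\Sigma}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
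\newcommand{\vf}{\mathbf{f}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vzero}{\bm{0}}
\newcommand{\blam}{{\bm{\lambda}}}
\newcommand{\bmu}{{\bm{\mu}}}
\newcommand{\bnu}{{\bm{\nu}}}
\newcommand{\trp}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Nrm}{\mathcal{N}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}

\title{Characterizing the eigenvalues of low-rank recurrent networks that approximate linear dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Latent linear dynamical systems (LDS) and low-rank recurrent neural networks (RNNs) are common descriptions of neural population activity, and both are usually interpreted through the eigenvalues of their dynamics. Every stationary LDS has a natural low-rank RNN approximation, which reproduces its statistics over pairs of consecutive time steps. Here we ask how the two sets of eigenvalues are related. Which eigenvalues of the LDS can disappear in the RNN, and which can take their place? We show that a single inequality on the unit circle, together with a sign condition, is necessary and sufficient. From it we obtain all the additive spectral statistics that the RNN never overestimates. We then fix the latent dimension $d$ and the signal-to-noise ratio, and find the exact range of an RNN time constant. At low signal-to-noise ratio, two latent time constants can produce an RNN time constant larger than their product. With random observation weights, the number of neurons needed to rule out a twofold overestimate of the slowest time constant is of order $3^d$.
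\end{abstract}

\section{Introduction}

Conclusions about neural computation are often drawn from the eigenvalues of a model fitted to population activity. An eigenvalue close to one is read as an integrator or a line attractor, a complex pair as a rotation, and the modulus of an eigenvalue as a timescale of the circuit. Two kinds of linear model are commonly used for this purpose. In a latent linear dynamical system (LDS), the dynamics act on hidden variables of which the neurons give a noisy readout. In a recurrent neural network (RNN), they act on the recorded activity itself. It is therefore important to know how far the eigenvalues depend on which description is chosen.

Valente, Ostojic and Pillow \cite{Valente21} compared these two model classes at the level of probability distributions. Building on \cite{Pachitariu13}, they associated to an LDS with $d$ latent dimensions an RNN of rank $d$ that has the same statistics over two consecutive time steps. They showed that this approximation is inexact in general, and argued that it becomes exact as the number of neurons grows with $d$ fixed. Its connectivity is also what linear regression of the activity on its previous value returns in the limit of a long recording. Their analysis does not address which eigenvalues this RNN can have.

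Existing results on this question point in two directions. In one dimension, noise and subsampling make the fitted dynamics decay too quickly \cite{Wilting18}, and for time-reversible processes the variational principle gives a bias of the same sign \cite{Noe13}. Dawson et al.\ \cite{Dawson16} computed the leading-order effect of sensor noise on dynamic mode decomposition, which uses the same regression, and argued that it moves eigenvalues towards the origin. In contrast, Qian et al.\ \cite{Qian24} showed that models fitted to partial observations of feedforward chains and other non-normal networks can have spurious slow modes. These works concern small noise or particular families of systems. To our knowledge, the set of all possible outcomes has not been described.

A related mathematical literature studies contractions with prescribed eigenvalues. Their numerical ranges \cite{Haagerup92,Gau98} and resolvent norms \cite{Davies06,Szehr15} are largest for the so-called model matrices, and the spectrum of a product of matrices can be localized using the numerical ranges of its factors \cite{Williams67}. These tools constrain one eigenvalue at a time, and we draw on them for that purpose. They do not say which eigenvalues can occur together.

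In this paper, we first characterize the eigenvalues that can be lost and gained when an LDS is replaced by its RNN approximation. We attach to each spectrum a positive function of frequency, and show that the approximation lowers this function at every frequency. Conversely, any exchange of eigenvalues that lowers the function and preserves the sign of the determinant occurs for some LDS, whose remaining eigenvalues are unchanged. We then turn to systems of a given latent dimension and signal-to-noise ratio, for which we obtain a necessary and sufficient condition for a given time constant to appear in the RNN. This condition shows that having many more neurons than latent dimensions does not guarantee that the two models have similar time constants. Such a guarantee requires a number of neurons exponential in $d$.

\section{Modeling framework}

We first recall the two models, and reduce the comparison of their eigenvalues to a problem about two $d\times d$ matrices. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\succ$, $\succeq$ denote the usual order on Hermitian matrices. For a square matrix we write $\re\mX=(\mX+\mX^*)/2$ and $\im\mX=(\mX-\mX^*)/2i$.

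\subsection{Latent LDS model}

The activity $\vy_t\in\RR^n$ of $n$ neurons is generated from a latent state $\vx_t\in\RR^d$ by
\begin{alignat}{2}
\vx_{t+1}&=\mA\vx_t+\vw_t,\qquad & \vw_t&\sim\Nrm(\vzero,\mQ),\\
\vy_t&=\mC\vx_t+\vv_t,\qquad & \vv_t&\sim\Nrm(\vzero,\mR),
\end{alignat}
with all noise terms independent. We always assume that $\mQ$ and $\mR$ are positive definite, that $\mC$ has rank $d$, and that the eigenvalues of $\mA$ satisfy $0<|\lambda_j|<1$. We also assume stationarity, so that the latent covariance $\mSig$ solves $\mSig=\mA\mSig\mA\trp+\mQ$.

The quality of the recording is summarized by
\begin{equation}
\mE=(\mC\trp\mR\inv\mC)\inv,
\end{equation}
the error covariance of the weighted least-squares estimate of $\vx_t$ from $\vy_t$. We define the \emph{signal-to-noise ratio} (SNR) as the smallest eigenvalue of $\mSig\mE\inv$. It measures how well the whole population reports the least visible latent direction.

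\subsection{The matched low-rank RNN}

The linear RNN $\vy_{t+1}=\mJ\vy_t+\bm\epsilon_t$ that reproduces the distribution of $(\vy_t,\vy_{t+1})$ has connectivity \cite[Section 3.2]{Valente21}
\begin{equation}
\mJ=\mC\mA\mSig\mC\trp(\mC\mSig\mC\trp+\mR)\inv=\mM\mN\trp,\qquad \mM=\mC.
\end{equation}
We call it the \emph{matched RNN}. Its nonzero eigenvalues $\mu_1,\dots,\mu_d$ are those of $\mN\trp\mM$. The identity $(\mC\mSig\mC\trp+\mR)\mR\inv\mC\mE=\mC(\mSig+\mE)$ gives $\mC\trp(\mC\mSig\mC\trp+\mR)\inv\mC=(\mSig+\mE)\inv$, and hence
\begin{equation}\label{eq:overlap}
\mN\trp\mM=\mA\mSig(\mSig+\mE)\inv.
\end{equation}

\subsection{Comparing the two spectra}\label{sec:compare}

A change of latent basis affects neither set of eigenvalues, nor the SNR. Unless stated otherwise we use a whitened basis, in which $\mSig=\mI$. Then $\mQ=\mI-\mA\mA\trp$, and we have to compare the eigenvalues of
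\begin{equation}\label{eq:white}
\mA\quad\text{and}\quad\mA(\mI+\mE)\inv,\qquad\text{where }\|\mA\|<1\text{ and }\mE\succ0.
\end{equation}
In particular $0<|\mu_j|<1$. The SNR is at least $s$ exactly when $s\mE\preceq\mI$. Conversely, every real pair $(\mA,\mE)$ as in \eqref{eq:white}, with $\mA$ invertible, comes from an LDS: take any $n\ge d$, $\mR=\mI$ and $\mC\trp\mC=\mE\inv$.

We use the word \emph{spectrum} for a finite unordered list of points of the punctured disk $0<|z|<1$, with repetitions allowed, that is invariant under complex conjugation. The LDS has spectrum $\blam=(\lambda_1,\dots,\lambda_d)$ and the matched RNN has spectrum $\bmu=(\mu_1,\dots,\mu_d)$. The \emph{time constant} of an eigenvalue $z$ is
\begin{equation}
\tau(z)=\sum_{k=-\infty}^{\infty}|z|^{|k|}=\frac{1+|z|}{1-|z|},
\end{equation}
which for a slow mode is about twice its exponential decay time.

If $\mE$ is a multiple of the identity, and in particular if $d=1$, all eigenvalues shrink by the same factor. In general $\mA$ and $\mE$ do not commute, and individual eigenvalues can move outwards.

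\section{Mapping from LDS spectra to RNN spectra}

\subsection{A constraint in the general case}\label{sec:necessary}

Let $p(z)=\prod_j(z-\lambda_j)$ and $q(z)=\prod_j(z-\mu_j)$, and let $\mW=(\mI-z\inv\mA)\inv$. Since $q(z)=\det(z\mI-\mA+z\mE)/\det(\mI+\mE)$, we have
\begin{equation}\label{eq:ratio}
\frac{q(z)}{p(z)}=h\,\det\!\big(\mI+\mE^{1/2}\mW\mE^{1/2}\big),
\qquad
h=\frac{1}{\det(\mI+\mE)}=\frac{q(0)}{p(0)}>0.
\end{equation}
For $|z|=1$, expanding $\mW\inv$ shows that in any latent basis
\begin{equation}\label{eq:psd}
\mW\mSig+\mSig\mW^*-\mSig=\mW(\mSig-\mA\mSig\mA\trp)\mW^*=\mW\mQ\mW^*.
\end{equation}
The right-hand side is the power spectral density of the latent process, and is positive definite. In the whitened basis this gives $\re\mW\succ\mI/2$, so the matrix in \eqref{eq:ratio} has Hermitian part larger than $\mI+\mE/2$.

We now use the Ostrowski--Taussky inequality, which states that $|\det\mX|\ge\det\re\mX$ whenever $\re\mX\succ0$ \cite{HornJohnson}. It yields
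\begin{equation}\label{eq:nec}
\left|\frac{q(z)}{p(z)}\right|^2\ \ge\ h^2\det(\mI+\mE/2)^2\ >\ h^2\det(\mI+\mE)=h
\qquad\text{for }|z|=1.
\end{equation}
Both ends of \eqref{eq:nec} depend only on the eigenvalues. To separate the two models, we attach to each spectrum the function
\begin{equation}\label{eq:Phi}
\Phi_\blam(\omega)=\prod_j\frac{|\lambda_j|}{|e^{i\omega}-\lambda_j|^2}.
\end{equation}
This is the power spectrum of a scalar autoregressive process with poles $\blam$, with a particular normalization. Equation \eqref{eq:nec} says that $\Phi_\bmu(\omega)<\Phi_\blam(\omega)$ at every frequency. An eigenvalue can therefore move outwards, but only if the others move so as to compensate for it at all frequencies.

\subsection{Matching a prescribed pair of spectra}

Eigenvalues shared by the two models cancel from this inequality, which thus constrains only the eigenvalues that are lost and those that replace them. Our main result is that these obey no other constraint, apart from the sign of $h$.

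\begin{result}\label{res:main}
Let $\blam$ and $\bmu$ be spectra of the same length $k\ge1$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some spectrum $\bnu$, possibly empty, there is an LDS with spectrum $(\blam,\bnu)$ whose matched RNN has spectrum $(\bmu,\bnu)$.
\item[(ii)] The product $\prod_j(\mu_j/\lambda_j)$ is positive, and
\begin{equation}\label{eq:law}
\prod_{j=1}^k\frac{|\mu_j|}{|e^{i\omega}-\mu_j|^2}\ <\ \prod_{j=1}^k\frac{|\lambda_j|}{|e^{i\omega}-\lambda_j|^2}
\qquad\text{for all }\omega.
\end{equation}
\end{enumerate}
When these conditions hold, $\bnu$ and the LDS can be chosen so that the SNR exceeds any given value.
\end{result}

We have just shown that (i) implies (ii). The converse is proved in Appendix~\ref{app:construct}, in two steps. We first show that a stronger condition,
\begin{equation}\label{eq:suff}
\re\frac{q(z)}{p(z)}>\frac{1+h}{2}\quad\text{for }|z|=1,\qquad h=\frac{q(0)}{p(0)}>0,
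\end{equation}
is sufficient with $\bnu$ empty. In that construction, almost all of the estimation error $\mE$ lies along one latent direction.

The second step rests on the identity
\begin{equation}\label{eq:gap}
2\re\frac qp-1-h=\left(\Big|\frac qp\Big|^2-h\right)-\Big|\frac qp-1\Big|^2.
\end{equation}
It shows that the sufficient condition \eqref{eq:suff} and the necessary condition \eqref{eq:nec} differ only at second order in $q-p$. We join $\blam$ to $\bmu$ by a path along which $\Phi$ strictly decreases, and cut it into steps small enough for \eqref{eq:suff} to hold. Each step is realized by its own subpopulation, and the intermediate spectra make up $\bnu$.

\subsection{Statistics that are never overestimated}

A spectrum is often summarized by a sum over modes, such as the trace or the total time constant. For which summaries is the value in the RNN always a lower bound on the value in the LDS? Because Result~\ref{res:main} is an equivalence, it gives the complete list (see Appendix~\ref{app:stat}).

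\begin{result}\label{res:stat}
Let $f$ be a real function on the punctured disk with $f(\bar z)=f(z)$. The inequality $\sum_jf(\mu_j)\le\sum_jf(\lambda_j)$ holds for every LDS, of every latent dimension, if and only if
\begin{equation}\label{eq:potential}
f(z)=c+\int\log\frac{|z|}{|e^{i\omega}-z|^2}\,dm(\omega)
\end{equation}
for a constant $c$ and a finite nonnegative measure $m$ on the circle that is invariant under $\omega\mapsto-\omega$.
\end{result}

The uniform measure gives $f(z)=\log|z|$, and recovers the elementary fact that the determinant shrinks. A point mass at $\omega=0$ shows that, when both spectra are real and positive,
\begin{equation}
\prod_j\big(\tau(\mu_j)^2-1\big)<\prod_j\big(\tau(\lambda_j)^2-1\big).
\end{equation}
On the other hand, every nonconstant function of the form \eqref{eq:potential} tends to $-\infty$ at the origin. The trace, the sum of the moduli and the sum of the time constants can therefore each be overestimated.

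\section{Mapping time constants at fixed latent dimension}

\subsection{The range of an RNN time constant}

Result~\ref{res:main} places no limit on the latent dimension. We now fix $d$, the latent time constants $\tau_1,\dots,\tau_d$ and a lower bound $s$ on the SNR, and ask whether a given time constant $\tau$ can appear in the RNN. The answer is that time constants add, once they are measured on a scale that depends on the SNR. Define
\begin{equation}\label{eq:kappa}
\kappa=\frac{2s-(\tau-1)}{\tau\,(2s\tau+\tau-1)},
\qquad
\ell_\kappa(t)=
\begin{cases}
\dfrac1a\arctan(at), & \kappa=-a^2<0,\\[2ex]
t, & \kappa=0,\\[1ex]
\dfrac1{2a}\log\left|\dfrac{1+at}{1-at}\right|, & \kappa=a^2>0,
\end{cases}
\end{equation}
where $a>0$, and $\ell_\kappa(1/a)=+\infty$ in the last case. Note that
\begin{equation}\label{eq:kappatau}
1-\kappa\tau^2=\frac{\tau^2-1}{2s\tau+\tau-1}>0,
\end{equation}
so that $\ell_\kappa$ is always finite and increasing on $[0,\tau]$.

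\begin{result}\label{res:range}
Let $d\ge2$, $s\ge0$ and $\tau,\tau_1,\dots,\tau_d>1$. There is an LDS of latent dimension $d$, with time constants $\tau_1,\dots,\tau_d$ and SNR at least $s$, whose matched RNN has a time constant equal to $\tau$, if and only if
\begin{equation}\label{eq:addition}
\ell_\kappa(\tau)<\ell_\kappa(\tau_1)+\dots+\ell_\kappa(\tau_d).
\end{equation}
In that case the latent eigenvalues, and the RNN eigenvalue in question, can all be taken real and positive.
\end{result}

The proof is given in Appendix~\ref{app:range}. The systems that approach the bound are feedforward, and their latent noise enters almost entirely through one direction. They are small perturbations of the model matrices that are extremal in \cite{Gau98,Davies06,Szehr15}.

\subsection{Cases of interest}

We first consider $s=0$, where nothing is assumed about the recording. Then $\kappa=-1/\tau$, and the possible time constants form the interval $(1,\tau_{\max})$, where
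\begin{equation}\label{eq:taumax}
\arctan\frac1{\sqrt{\tau_{\max}}}+\sum_{j=1}^d\arctan\frac{\tau_j}{\sqrt{\tau_{\max}}}=\frac\pi2.
\end{equation}
This special case is in substance a statement about the numerical radius of a model matrix, and could also be derived from \cite{Williams67,Gau98}. As all $\lambda_j\to0$ it reduces to the Haagerup--de la Harpe bound $|\mu|\le\cos\frac{\pi}{d+1}$ \cite{Haagerup92}. For $d=2$, equation \eqref{eq:taumax} gives
\begin{equation}\label{eq:product}
\tau_{\max}=\tau_1\tau_2+\tau_1+\tau_2.
\end{equation}
Two latent eigenvalues equal to $0.9$, with time constant $19$, can thus produce any RNN time constant below $399$, which corresponds to an eigenvalue of $0.995$.

Equation \eqref{eq:product} also shows that the shared eigenvalues $\bnu$ cannot be dropped from Result~\ref{res:main}. The spectra $\blam=(0.5,0.5)$ and $\bmu=(0.9,0.0005)$ satisfy \eqref{eq:law}, since $\Phi_\bmu<0.046<4/81\le\Phi_\blam$. They cannot be realized with $d=2$, since $\tau(0.9)=19$ while $\tau_{\max}=15$.

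A second case is $s=(\tau-1)/2$, for which $\kappa=0$. At this SNR, the time constant $\tau$ can appear precisely when it is smaller than $\tau_1+\dots+\tau_d$.

A third case is that of a high SNR. Suppose that all latent time constants are at most $\tau_0$, and that we wish to rule out RNN time constants of $\tau$ or more, where $\tau>\tau_0>1$. Let $s_*(d)$ be the infimum of the values of $s$ for which an SNR of at least $s$ guarantees this. We show in Appendix~\ref{app:large} that
\begin{equation}\label{eq:threshold}
s_*(d)\sim\frac{\tau^2-1}{8\tau}\,B^d\quad\text{as }d\to\infty,
\qquad B=\frac{\tau+\tau_0}{\tau-\tau_0}.
\end{equation}
A twofold overestimate corresponds to $B=3$. For $\tau_0=10$, $\tau=20$ and $d=10$, the formula gives an SNR of about $1.5\times10^5$.

One might suspect that so large a threshold comes from observation weights tuned to the latent dynamics. It persists, however, for random weights of the kind used in the large network limit of \cite{Valente21} (see Appendix~\ref{app:large}).

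\begin{result}\label{res:random}
Fix $\tau>\tau_0>1$ and $\sigma>0$. Let $\mC$ have independent standard Gaussian entries, let $\mR=\sigma^2\mI$, and let $d\to\infty$ with $n/d\to\infty$. Consider latent processes whose time constants are at most $\tau_0$ and whose covariance, before whitening, satisfies $\frac23\mI\preceq\mSig\preceq2\mI$.
\begin{enumerate}
\item[(i)] If $n/B^d\to\infty$, then with probability tending to one, every such process has a matched RNN with all time constants below $\tau$.
\item[(ii)] If $n/B^d\to0$, there is a nonrandom sequence of such processes for which, with probability tending to one, the matched RNN has a positive eigenvalue with time constant above $\tau$.
\end{enumerate}
\end{result}

The processes in (ii) do not depend on $\tau$. If $n\gg d$ grows only polynomially with $d$, their matched RNNs therefore have an eigenvalue that tends to one in probability, although the latent time constants stay bounded.

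\section{Discussion}

We have described how the eigenvalues of a latent LDS can change when it is replaced by the matched low-rank RNN. The usual intuition that observation noise damps the fitted dynamics has an exact form: the function $\Phi$ decreases at every frequency. Up to a sign, this is the only constraint on the eigenvalues that are lost and gained. It allows spurious slow modes, whose time constants are limited by the latent dimension and the SNR according to \eqref{eq:addition}.

These findings are consistent with the large network limit of \cite{Valente21}. For a fixed latent process, $\mE\to0$ as $n\to\infty$, and the two spectra converge. Result~\ref{res:random} shows how large $n$ must be for the slowest time constant to be controlled uniformly over latent processes. It is a worst-case statement, and reflects the familiar sensitivity of the eigenvalues of non-normal matrices \cite{Trefethen05}. We make no claim about how close cortical dynamics come to this worst case, and we have left aside the additional errors caused by recordings of finite length.

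Our upper bound on time constants also covers degenerate recordings. For any $\mC$ and any $\mR\succeq0$ such that $\vy_t$ has an invertible covariance, the nonzero eigenvalues of $\mJ$ are those of $\mA\mH$, where $\mH=\mC\trp(\mC\mC\trp+\mR)\inv\mC$ in the whitened basis. Since $0\preceq\mH\preceq\mI$, this matrix is a limit of matrices $(\mI+\mE)\inv$, and no fitted time constant can exceed $\tau_{\max}$. In particular this holds when a subset of the neurons of a linear network with $d$ units is observed, which is the discrete-time counterpart of the setting of \cite{Qian24}.

One question remains open. Result~\ref{res:main} treats all eigenvalues jointly but allows extra shared modes, while Result~\ref{res:range} fixes the dimension but treats one time constant at a time. We have not determined the pairs of complete spectra that can be realized with no shared modes. This set lies between those defined by \eqref{eq:suff} and by \eqref{eq:nec}. Describing it would give the sharpest test of whether the eigenvalues of an LDS and of an RNN fitted to the same data are compatible.

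\clearpage
\appendix

\section{Construction of an LDS from a pair of spectra}\label{app:construct}

Here we prove that (ii) implies (i) in Result~\ref{res:main}. We identify trigonometric polynomials in $\omega$ with Laurent polynomials in $z=e^{i\omega}$.

\subsection{A single step}\label{app:step}

Let $p$ and $q$ be the monic polynomials of two spectra of length $k$, and assume \eqref{eq:suff}. We construct an LDS of latent dimension $k$ with the first spectrum whose matched RNN has the second. In this subsection the latent basis is not whitened.

The function $2\re(q\bar p)-(1+h)|p|^2$ is a positive, even trigonometric polynomial. Its coefficient of $z^k$ is $p(0)+q(0)-(1+h)p(0)=0$, so its degree is at most $k-1$. By the Fej\'er--Riesz theorem, there is a real polynomial $g$ of degree at most $k-1$, with no zeros in the closed unit disk, such that
\begin{equation}\label{eq:FR}
2\re(q\bar p)-(1+h)|p|^2=h|g|^2\qquad\text{for }|z|=1.
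\end{equation}

Let $\mA$ be the companion matrix of $p$ and $\vb$ the last coordinate vector, so that
\[
(z\mI-\mA)\inv\vb=(1,z,\dots,z^{k-1})\trp/p(z).
\]
Let $\mSig_\delta$ solve $\mSig_\delta=\mA\mSig_\delta\mA\trp+\vb\vb\trp+\delta\mI$. It is an affine function of $\delta$, and $\mSig_0\succ0$ because the vectors $\mA^j\vb$ span $\RR^k$. For $\vu\in\RR^k$ and $\delta$ near zero, define $g_\vu(z)=\sum_ju_jz^{j-1}$ and
\begin{equation}
\mE_{\delta,\vu}=\mSig_0\vu\vu\trp\mSig_0+\delta\mI,
\qquad
F_{\delta,\vu}(z)=\frac{\det\big(z(\mSig_\delta+\mE_{\delta,\vu})-\mA\mSig_\delta\big)}{\det\mSig_\delta}.
\end{equation}
For $\delta>0$, the matrices $\mA$, $\mQ=\vb\vb\trp+\delta\mI$, $\mC=\mE_{\delta,\vu}^{-1/2}$ and $\mR=\mI$ define an LDS that satisfies our assumptions. By \eqref{eq:overlap}, the spectrum of its matched RNN consists of the zeros of $F_{\delta,\vu}$. It is therefore enough to solve $F_{\delta,\vu}=q/h$ with $\delta>0$.

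Let $\mathcal V$ be the $k$-dimensional space of real polynomials of degree at most $k$ that vanish at $0$. Both $F_{\delta,\vu}-p$ and $q/h-p$ belong to $\mathcal V$. For $\psi\in\mathcal V$, expand $\psi/p=\sum_{j\ge0}c_jz^{-j}$ on $|z|\ge1$, and define a function on the unit circle by
\[
\mathcal T\psi=2\re(\psi/p)-c_0=\sum_{j\in\mathbb Z}c_{|j|}z^{-j}.
\]
The map $\mathcal T$ is linear and injective.

At $\delta=0$, the matrix determinant lemma gives
\[
F_{0,\vu}=\det(z\mI-\mA+z\mSig_0\vu\vu\trp)=p\cdot(1+\vu\trp\mW\mSig_0\vu).
\]
Identity \eqref{eq:psd}, applied with $\mQ=\vb\vb\trp$, then shows that
\begin{equation}\label{eq:TF}
\mathcal T(F_{0,\vu}-p)=|\vu\trp\mW\vb|^2=|g_\vu/p|^2.
\end{equation}
On the other hand, \eqref{eq:FR} gives
\[
\mathcal T(q/h-p)=\frac{2\re(q/p)-1-h}{h}=|g/p|^2.
\]
Hence $F_{0,\vu_0}=q/h$, where $\vu_0$ is the coefficient vector of $g$.

To pass to $\delta>0$, we check that the derivative of $\vu\mapsto F_{0,\vu}-p\in\mathcal V$ is invertible at $\vu_0$. This is the usual nondegeneracy of spectral factorization \cite{Wilson69}. If $\vv$ is in the kernel, differentiating \eqref{eq:TF} gives $\re(g_\vv/g)=0$ on the unit circle. Since $g_\vv/g$ is analytic on the closed disk, it is an imaginary constant. It is real at $z=0$, so $\vv=\vzero$. The implicit function theorem now provides, for every small $\delta>0$, a vector $\vu$ with $F_{\delta,\vu}=q/h$.

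\subsection{Recovering a spectrum from its function}\label{app:factor}

For a spectrum $\blam$ of length $k$ with monic polynomial $p$, we have $1/\Phi_\blam=p(z)p(1/z)/|p(0)|$. This is a positive, even trigonometric polynomial of degree $k$, whose coefficient of $z^k$ is the sign of $p(0)$. Its zeros in the punctured disk are the entries of $\blam$, so $\Phi_\blam$ determines $\blam$.

Conversely, let $U$ be a positive, even trigonometric polynomial of degree $k$ whose coefficient of $z^k$ is $\varepsilon=\pm1$. The real polynomial $z^kU(z)$ has degree $2k$, and vanishes neither at $0$ nor on the circle. Its zeros are invariant under $z\mapsto1/z$, so exactly $k$ of them lie in the disk, and these form a spectrum $\blam$. If $p$ is its monic polynomial, then $U=c\,p(z)p(1/z)$ with $c>0$. Comparing coefficients of $z^k$ gives $c\,p(0)=\varepsilon$. Thus $U=1/\Phi_\blam$, and $p(0)$ has sign $\varepsilon$.

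\subsection{Combining many steps}

Assume (ii), and for $t\in[0,1]$ put
\[
U_t=\frac{1-t}{\Phi_\blam}+\frac{t}{\Phi_\bmu}.
\]
By the sign condition, all the $U_t$ have the same coefficient $\pm1$ of $z^k$. By Section~\ref{app:factor}, $U_t=|p_t|^2/|p_t(0)|$, where $p_t$ is the monic polynomial of a spectrum $\blam_t$ and the sign of $p_t(0)$ is constant. We have $\blam_0=\blam$ and $\blam_1=\bmu$. The coefficients of $p_t$ are smooth in $t$, because the power sums of its zeros are the integrals
\[
\frac1{2\pi i}\oint_{|z|=1}z^j\,\frac{(z^kU_t)'}{z^kU_t}\,dz.
\]

For $t<t'$, let $\rho=p_{t'}/p_t$, so that $\rho(0)>0$ and $|\rho|^2=\rho(0)\,U_{t'}/U_t$ on the circle. By \eqref{eq:law}, $U_1-U_0$ has a positive minimum. By compactness there are constants $c_1,c_2>0$, independent of $t$, $t'$ and $\omega$, such that
\[
|\rho|^2-\rho(0)=\rho(0)\,(t'-t)\,\frac{U_1-U_0}{U_t}\ge c_1(t'-t),
\qquad
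|\rho-1|^2\le c_2(t'-t)^2.
\]
By \eqref{eq:gap}, the pair $(p_t,p_{t'})$ satisfies \eqref{eq:suff} whenever $t'-t<c_1/c_2$.

Choose an integer $K>c_2/c_1$. For $j=0,\dots,K-1$, Section~\ref{app:step} gives an LDS with spectrum $\blam_{j/K}$ whose matched RNN has spectrum $\blam_{(j+1)/K}$. Run these systems independently on disjoint sets of neurons. All the matrices, including $\mJ$, are then block diagonal. The combined LDS has spectrum $(\blam,\bnu)$ and its matched RNN has spectrum $(\bmu,\bnu)$, where
\[
\bnu=(\blam_{1/K},\dots,\blam_{(K-1)/K}).
\]
This proves (i). The shared modes play the role of a catalyst in the theory of entanglement \cite{Jonathan99}, where similar telescoping constructions are used \cite{Duan05}.

Finally, in the whitened basis of each block, \eqref{eq:ratio} gives $\|\mE\|\le\det(\mI+\mE)-1=1/\rho(0)-1$. This tends to zero uniformly over the blocks as $K\to\infty$, which proves the claim about the SNR.

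\section{Derivation of the additive statistics}\label{app:stat}

Here we prove Result~\ref{res:stat}. If $f$ has the form \eqref{eq:potential}, the inequality follows by integrating $\log\Phi_\bmu<\log\Phi_\blam$ against $m$.

Conversely, assume that the inequality holds for every LDS. Call a pair of spectra $(\blam,\bmu)$ \emph{admissible} if they have the same length and their products have the same sign. Let $\mathcal C$ be the space of real, even, continuous functions on the circle, with the supremum norm. The functions $\log\Phi_\blam-\log\Phi_\bmu$ of admissible pairs form an additive subgroup $\mathcal G$ of $\mathcal C$, since pairs can be concatenated and swapped. On $\mathcal G$ define
\[
\mathcal L(\log\Phi_\blam-\log\Phi_\bmu)=\sum_jf(\lambda_j)-\sum_jf(\mu_j).
\]
If $(\blam,\bmu)$ and $(\blam',\bmu')$ give the same function, then $\Phi_\blam\Phi_{\bmu'}=\Phi_{\blam'}\Phi_\bmu$, so the two concatenated spectra coincide by Section~\ref{app:factor}. Hence $\mathcal L$ is well defined, and it is additive. By Result~\ref{res:main}, $\mathcal L(\varphi)\ge0$ whenever $\varphi\in\mathcal G$ is strictly positive, because the terms coming from $\bnu$ cancel.

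The group $\mathcal G$ is dense in $\mathcal C$. Indeed, let $U$ be a positive, even trigonometric polynomial and let $k>\deg U$. For small $\delta>0$, the functions $\frac2\delta(U+\delta\cos k\omega)$ and $\frac2\delta(1+\delta\cos k\omega)$ are positive, and their coefficients of $z^k$ equal $1$. By Section~\ref{app:factor} they are $1/\Phi_\bmu$ and $1/\Phi_\blam$ for an admissible pair. The corresponding element of $\mathcal G$ tends to $\log U$ as $\delta\to0$, and the functions $\log U$ are dense in $\mathcal C$.

By density we can fix $\varphi_0\in\mathcal G$ with $\varphi_0>1$. If $\varphi\in\mathcal G$ has norm at most $1/j$ for a positive integer $j$, then $\varphi_0\pm j\varphi>0$, and therefore $|\mathcal L(\varphi)|\le\mathcal L(\varphi_0)/j$. Thus $\mathcal L$ is uniformly continuous. It extends to a continuous additive, hence linear, functional on $\mathcal C$, which is nonnegative on nonnegative functions. By the Riesz representation theorem, it is integration against a finite, nonnegative, even measure $m$.

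Let $f_1$ be $f$ minus the integral in \eqref{eq:potential}. Then $f_1(\bar z)=f_1(z)$, and $\sum_jf_1(\lambda_j)=\sum_jf_1(\mu_j)$ for every admissible pair. Taking $\blam=(z,\bar z)$ and $\bmu=(\frac12,\frac12)$ shows that $f_1$ is constant.

\section{Derivation of the range of time constants}\label{app:range}

Here we prove Result~\ref{res:range}. We work in the whitened basis and write $\mu=(\tau-1)/(\tau+1)$.

\subsection{Reduction to a quadratic form}

Let $\mA$ be a real or complex matrix with $\|\mA\|<1$, and let $\mG=(\mI+\mA)(\mI-\mA)\inv$. If $\vx=(\mG+\mI)\vw$, then $\mA\vx=(\mG-\mI)\vw$, and so $\|\vx\|^2-\|\mA\vx\|^2=4\,\vw^*(\re\mG)\vw$. The map $\mA\mapsto\mG$ is thus a bijection onto the matrices with $\re\mG\succ0$. From \eqref{eq:kappa} we have $\kappa\tau=\frac{s-\mu(1+s)}{s+\mu(1+s)}$, which gives
\begin{align*}
(\mA-\mu\mI)\vx&=(1-\mu)\,(\mG-\tau\mI)\vw,\\
\big(\mu(1+s)\mI-s\mA\big)\vx&=\big(s+\mu(1+s)\big)\,(\mI-\kappa\tau\mG)\vw.
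\end{align*}
With $\vy=\mu\inv\mA\vx-\vx$, the left-hand sides are $\mu\vy$ and $\mu(\vx-s\vy)$. Taking their inner product, we find that $\re[\vy^*(\vx-s\vy)]$ is a positive multiple of
\begin{equation}\label{eq:Psi}
\Psi(\vw)=(1+\kappa\tau^2)\,Y-\tau X,
\end{equation}
where $X=\|\vw\|^2+\kappa\|\mG\vw\|^2$ and $Y=\vw^*(\re\mG)\vw$.

We will use two other expressions for $\Psi$, valid whenever the eigenvalues of $\mG$ have positive real parts. If $\kappa=a^2>0$, let $\mZ=(\mI-a\mG)(\mI+a\mG)\inv$ and $\vv=(\mI+a\mG)\vw$. Then $\|\vv\|^2=X+2aY$ and $\|\mZ\vv\|^2=X-2aY$, so that
\begin{equation}\label{eq:hyp}
\begin{aligned}
\|\vv\|^2-\|\mZ\vv\|^2&=4aY,\\
(1-a\tau)^2\|\vv\|^2-(1+a\tau)^2\|\mZ\vv\|^2&=4a\Psi(\vw).
\end{aligned}
\end{equation}
If $\kappa=-a^2<0$, let $\mZ=(\mI+ia\mG)(\mI-ia\mG)\inv$, $\vv=(\mI-ia\mG)\vw$ and $\gamma=2\arctan(a\tau)\in(0,\pi)$. Then
\begin{equation}\label{eq:ell}
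\vv^*\mZ\vv=X+2iaY,
\qquad
\im\big(e^{-i\gamma}\vv^*\mZ\vv\big)=\frac{2a}{1+a^2\tau^2}\,\Psi(\vw).
\end{equation}

\subsection{Necessity}

Suppose that the SNR is at least $s$ and that the matched RNN has an eigenvalue of modulus $\mu$. Multiplying $\mA$ by a complex number of modulus one changes neither its norm nor its time constants, so we may assume that $\mA\vx=\mu(\mI+\mE)\vx$ for some $\vx\ne\vzero$. Then $\vy=\mE\vx$, and $\vy^*(\vx-s\vy)=\vx^*\mE(\mI-s\mE)\vx\ge0$. Hence $\Psi(\vw)\ge0$ for some $\vw\neq\vzero$. We treat the three signs of $\kappa$ in turn.

\emph{Case $\kappa=0$.} By \eqref{eq:Psi}, $\tau$ is at most the largest eigenvalue of $\re\mG$. Since $\re\mG\succ0$ and $d\ge2$,
\[
\tau<\Tr\re\mG=\sum_j\re\frac{1+\lambda_j}{1-\lambda_j}\le\sum_j\tau_j.
\]

\emph{Case $\kappa=a^2>0$.} Here $a\tau<1$ by \eqref{eq:kappatau}. By \eqref{eq:hyp}, all singular values of $\mZ$ are below one, and the smallest is at most $(1-a\tau)/(1+a\tau)$. Since $d\ge2$,
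\[
|\det\mZ|<\frac{1-a\tau}{1+a\tau}=e^{-2a\ell_\kappa(\tau)}.
\]
The eigenvalues of $\mZ$ are $\zeta_j=(\alpha-\lambda_j)/(1-\alpha\lambda_j)$, with $\alpha=(1-a)/(1+a)\in(0,1)$. They satisfy
\[
1-|\zeta_j|^2=\frac{(1-\alpha^2)(1-|\lambda_j|^2)}{|1-\alpha\lambda_j|^2}.
\]
For a given $|\lambda_j|$, the modulus $|\zeta_j|$ is therefore smallest when $\lambda_j>0$, where it equals $e^{-2a\ell_\kappa(\tau_j)}$. Taking the product over $j$ gives \eqref{eq:addition}.

\emph{Case $\kappa=-a^2<0$.} By \eqref{eq:ell}, $\im\mZ\succ0$ and $\arg(\vv^*\mZ\vv)\ge\gamma$, with arguments taken in $(0,\pi)$. We use the phases of $\mZ$ in the sense of \cite{Wang20}. Write the eigenvalues of $(\im\mZ)^{-1/2}(\re\mZ)(\im\mZ)^{-1/2}$ as $\cot\phi_j$ with $\phi_j\in(0,\pi)$. Then $\mZ$ is congruent to $\operatorname{diag}(e^{i\phi_j})$, so $\vv^*\mZ\vv$ is a nonnegative combination of the $e^{i\phi_j}$. It follows that
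\[
\gamma\le\max_j\phi_j<\sum_j\phi_j.
\]
Let $\zeta_j$ be the eigenvalues of $\mZ$. The sums $\sum_j\phi_j$ and $\sum_j\arg\zeta_j$ are both continuous determinations of $\arg\det\mZ$ on the convex set $\{\im\mZ\succ0\}$. They agree at $\mZ=i\mI$, so they are equal. Finally,
\[
\cot\arg\zeta_j=\frac{|1-\lambda_j|^2-a^2|1+\lambda_j|^2}{2a(1-|\lambda_j|^2)}.
\]
For a given $|\lambda_j|$, the argument of $\zeta_j$ is therefore largest when $\lambda_j>0$, where it equals $2\arctan(a\tau_j)$. This gives \eqref{eq:addition}.

\subsection{Sufficiency}

Assume \eqref{eq:addition}. For $\theta\in[0,1]$, let $\mG_\theta$ be the upper triangular matrix with diagonal entries $\tau_j$ and with entries $2\theta\sqrt{\tau_i\tau_j}$ for $i<j$. Writing $\vf=(\sqrt{\tau_1},\dots,\sqrt{\tau_d})\trp$, we have
\[
\re\mG_\theta=\theta\,\vf\vf\trp+(1-\theta)\operatorname{diag}(\tau_1,\dots,\tau_d).
\]
We first show that $\Psi$ takes a positive value when $\mG=\mG_1$.

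\emph{Case $\kappa=0$.} We have $\Psi(\vf)=\|\vf\|^2\big(\sum_j\tau_j-\tau\big)>0$.

\emph{Case $\kappa=a^2>0$.} By the first identity in \eqref{eq:hyp}, $\mI-\mZ^*\mZ$ is positive semidefinite of rank one. The smallest singular value of $\mZ$ is therefore $|\det\mZ|=\exp(-2a\sum_j\ell_\kappa(\tau_j))$. By \eqref{eq:addition} this is less than $(1-a\tau)/(1+a\tau)$, and the second identity in \eqref{eq:hyp} gives a vector with $\Psi(\vw)>0$.

\emph{Case $\kappa=-a^2<0$.} The matrix $\mZ$ has eigenvalues $e^{2i\arctan(a\tau_j)}$, and $\im\mZ$ is positive semidefinite of rank one. Suppose that $\Psi\le0$ everywhere. By \eqref{eq:ell} we can write $\mZ=\mX+e^{i\gamma}\mY$, where
\[
\mX=-\frac{\im(e^{-i\gamma}\mZ)}{\sin\gamma}\succeq0,
\qquad
\mY=\frac{\im\mZ}{\sin\gamma}\succeq0.
\]
Since $\mZ$ is invertible, $\mX$ and $\mY$ have no common null vector. For $\eta\in[0,\gamma]$, the eigenvalues of $\mX+e^{i\eta}\mY$ are therefore nonzero, with arguments in $[0,\eta]$. The sum of these arguments is a continuous determination of $\arg\det(\mX+e^{i\eta}\mY)$ that vanishes at $\eta=0$. Because $\mY$ has rank one, this determinant equals $c_0+c_1e^{i\eta}$, with $c_0=\det\mX\ge0$ and $c_1=\Tr(\mY\operatorname{adj}\mX)\ge0$. The sum of the arguments is thus at most $\eta$. At $\eta=\gamma$ we obtain $\sum_j\arctan(a\tau_j)\le\arctan(a\tau)$, which contradicts \eqref{eq:addition}.

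In all three cases the matrix of the form $\Psi$ is real and symmetric, so $\Psi(\vw)>0$ for a real vector $\vw$. This remains true for $\mG=\mG_\theta$ with $\theta<1$ close to one. Then $\re\mG_\theta\succ0$, and $\mA=(\mG_\theta-\mI)(\mG_\theta+\mI)\inv$ is a real matrix with $\|\mA\|<1$ and eigenvalues $(\tau_j-1)/(\tau_j+1)$.

It remains to choose $\mE$. The real vectors $\vx$ and $\vy$ associated with $\vw$ satisfy $\vy\trp(\vx-s\vy)>0$. The same inequality holds for some $s'>s$, and it can be rewritten as $\|2s'\vy-\vx\|<\|\vx\|$. There is therefore a real symmetric matrix $\mF$, a multiple of a reflection or of the identity, with $\|\mF\|<1$ and $\mF\vx=2s'\vy-\vx$. The matrix $\mE=(\mI+\mF)/(2s')$ satisfies $0\prec\mE\prec\mI/s'$ and $\mE\vx=\vy$, that is, $\mA\vx=\mu(\mI+\mE)\vx$. By Section~\ref{sec:compare}, the pair $(\mA,\mE)$ defines an LDS with SNR at least $s$ whose matched RNN has the eigenvalue $\mu$.

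\section{Time constants in the large network limit}\label{app:large}

\subsection{The SNR threshold}

Here we prove \eqref{eq:threshold}. Suppose that an LDS has time constants at most $\tau_0$ and SNR at least $s$, and that its matched RNN has a time constant of $\tau$ or more. Replacing $\mE$ by $t\mE$ with $t\in(0,1]$ does not lower the SNR, and the RNN spectrum tends to $\blam$ as $t\to0$. By continuity, the largest RNN time constant equals $\tau$ for some $t$. Since $\ell_\kappa$ is increasing on $[0,\tau]$, Result~\ref{res:range} shows that such an LDS exists if and only if $\ell_\kappa(\tau)<d\,\ell_\kappa(\tau_0)$.

Take $s=cB^d$ with $c>0$ fixed. For large $d$ we have $\kappa=a^2>0$, and the condition reads
\begin{equation}\label{eq:cond}
\left(\frac{1-a\tau_0}{1+a\tau_0}\right)^d<\frac{1-a\tau}{1+a\tau}=\frac{1-\kappa\tau^2}{(1+a\tau)^2}.
\end{equation}
By \eqref{eq:kappatau}, $a=1/\tau+O(B^{-d})$. The left-hand side of \eqref{eq:cond} is thus asymptotic to $B^{-d}$, and the right-hand side to $B^{-d}(\tau^2-1)/(8\tau c)$. For large $d$, the condition holds if $c<(\tau^2-1)/(8\tau)$ and fails if $c>(\tau^2-1)/(8\tau)$. As the class of systems with SNR at least $s$ shrinks when $s$ grows, this proves \eqref{eq:threshold}.

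\subsection{Random observation weights}

We now prove Result~\ref{res:random}. With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times d$ standard Gaussian matrix with $n\ge d$ lie within $\sqrt d+t$ of $\sqrt n$ \cite[Theorem II.13]{Davidson01}. We take $t=\sqrt d$ and work on this event, whose probability tends to one. On it $\|\mC\trp\mC/n-\mI\|\to0$, so that the whitened error covariance is
\begin{equation}\label{eq:Erandom}
\mE=\sigma^2\,\mSig^{-1/2}(\mC\trp\mC)\inv\mSig^{-1/2}=\frac{\sigma^2}{n}\big(\mSig\inv+o(1)\big).
\end{equation}
The error term is small in operator norm, uniformly over the allowed $\mSig$. In particular the SNR is eventually at least $n/(2\sigma^2)$, and part (i) follows from \eqref{eq:threshold}.

For part (ii), we use the classical sensitivity of a Jordan block to a perturbation in its corner \cite{Trefethen05}. Let $\lambda=(\tau_0-1)/(\tau_0+1)$ and $\mu=(\tau-1)/(\tau+1)$, so that $(\mu-\lambda)/(1-\lambda\mu)=1/B$. Let $\mS$ be the $d\times d$ matrix with ones on the superdiagonal and zeros elsewhere, let $\theta=1-1/d$, and let $\ve_j$ be the coordinate vectors. Define
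\begin{equation}
\mA=(\lambda\mI+\theta\mS)(\mI+\lambda\theta\mS)\inv,
\qquad
\mSig\inv=\mI-\tfrac12(\ve_1\ve_d\trp+\ve_d\ve_1\trp).
\end{equation}
All eigenvalues of $\mA$ equal $\lambda$. Moreover $\|\mA\|<1$, because for $\vx\ne\vzero$
\[
\|(\mI+\lambda\theta\mS)\vx\|^2-\|(\lambda\mI+\theta\mS)\vx\|^2=(1-\lambda^2)\big(\|\vx\|^2-\theta^2\|\mS\vx\|^2\big)>0.
\]
Our latent process is $\mSig^{1/2}$ times the whitened process with dynamics $\mA$. Its covariance $\mSig$ has eigenvalues in $[\frac23,2]$, as required.

Put $\beta=1/(\theta B)$, so that $\beta\to1/B<1$ and $\beta^{-d}\ge B^d/4$. We have
\[
\mu\mI-\mA=\theta(1-\lambda\mu)\,(\beta\mI-\mS)(\mI+\lambda\theta\mS)\inv.
\]
The $(i,j)$ entry of $(\beta\mI-\mS)\inv$ is $\beta^{i-j-1}$ for $i\le j$, and zero otherwise. Let $u_i=\beta^{i-1}$ and $v_j=\beta^{d-j}$. Then $\beta^{-d}\vu\vv\trp-(\beta\mI-\mS)\inv=\sum_{l\ge1}\beta^{l-1}(\mS\trp)^l$, which has norm at most $1/(1-\beta)$. It follows that
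\[
\mu(\mu\mI-\mA)\inv=\beta^{-d}\,\tilde\vu\vv\trp+\mL,
\qquad
\tilde\vu=\frac{\mu}{\theta(1-\lambda\mu)}(\mI+\lambda\theta\mS)\vu,
\]
where $\tilde\vu$, $\vv$ and $\mL$ have bounded norms as $d\to\infty$. By \eqref{eq:Erandom}, $\|\mL\mE\|\to0$, and the matrix determinant lemma gives
\begin{equation}\label{eq:sign}
\det\big(\mu(\mI+\mE)-\mA\big)=(\mu-\lambda)^d\det(\mI+\mL\mE)\Big[1+\beta^{-d}\,\vv\trp\mE(\mI+\mL\mE)\inv\tilde\vu\Big].
\end{equation}
The first two factors are positive for large $d$. The bracket equals
\[
1+\frac{\sigma^2\beta^{-d}}{n}\big(\vv\trp\mSig\inv\tilde\vu+o(1)\big).
\]
Since $\vv\trp\tilde\vu=O(d\beta^d)$ and $v_1\tilde u_d=O(\beta^{2d})$, only the term $v_d\tilde u_1$ survives, and
\[
\vv\trp\mSig\inv\tilde\vu\ \longrightarrow\ -\frac{\mu\,(1+\lambda/B)}{2(1-\lambda\mu)}<0.
\]
If $n/B^d\to0$, the determinant \eqref{eq:sign} is therefore negative for large $d$. As $\det(z(\mI+\mE)-\mA)$ is positive for large real $z$, it has a real zero greater than $\mu$. This zero is an eigenvalue of the matched RNN, and its time constant exceeds $\tau$.

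\end{document}
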